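# Exact limits of distribution estimation from the midpoints of pooled grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel distribution estimator for grouped data of Reyes et al. (2019) uses only interval midpoints and their frequencies. We determine how accurate any estimator with this input can be when observations from different, unrecorded inspection grids are pooled. The distribution function $F$ has bounded support, density at most $B$, and $|F^{(s)}|\le M$ for some $s\ge2$, with $M$ and the support bound large enough in terms of $B$. The interval lengths lie in $[a,b]$, where $b\to0$ and $a/b$ does not approach one too quickly. Two such distribution functions can have exactly the same midpoint law while differing by $2\rho(1+o(1))$, and by no more, where
$$\rho=\kappa_sM^{1/(s+1)}\left[B(b^2-a^2)/48\right]^{s/(s+1)}$$
and $\kappa_s$ is the constant in Kolmogorov's inequality between derivatives. If $n(b^2-a^2)^{(2s-1)/(s+1)}\to\infty$, the minimax excess of the pointwise mean squared error over $F(1-F)/n$ is $\rho^2(1+o(1))$. With suitable kernels, the kernel estimator comes arbitrarily close to this constant. If $a/b$ has a limit below $1/2$, pooling just two grids raises the minimax mean integrated squared error from order $n^{-1}+b^{2s}$ to order $n^{-1}+b^{4s/(s+1)}$.

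*MSC:* 62G05, 62C20, 62N99.

*Keywords:* Grouped data, Kolmogorov inequality, midpoint imputation, minimax lower bound, partial identification

## 1 Motivation

When an event is detected by periodic inspection, its time is often recorded as the midpoint between two visits. Records from several plots, sites or subjects are then merged, and the visit dates may not survive the merging. The analyst is left with a list of midpoints and a rough idea of how far apart the visits were.

Reyes, Francisco-Fernández, Cao and Barreiro-Ures (2019), motivated by weed emergence experiments, studied a kernel distribution estimator that needs nothing more than such a list. For a single grid with short and nearly equal intervals, they showed that its mean squared error (MSE) and mean integrated squared error (MISE) have the same expansions as with ungrouped data. Real grids need not be so regular. In their own application, seedlings were counted once or twice a week. How much do unequal intervals cost, and could a different treatment of the midpoints avoid that cost?

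A simple example shows the difficulty. Suppose that the density is flat over some period. Compare one plot inspected twice a week with two plots inspected weekly on staggered days. If the dates are suitably aligned, both arrangements produce the same midpoints with the same probabilities. Pooled midpoints therefore need not reveal the interval lengths. We show that slow changes in these hidden lengths can imitate changes in the distribution, and we find the exact asymptotic size of the resulting error. For pooled midpoints, it turns out that the estimator of Reyes et al., suitably tuned, cannot be improved in the asymptotic minimax sense.

Section 2 introduces the model and discusses earlier work. Section 3 states the assumptions and the main results. Section 4 gives their consequences for the choice of kernel and bandwidth, and Section 5 concludes. All proofs are in Appendix A.

## 2 Distribution estimation from interval midpoints

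Let $X$ have distribution function $F$ and density $f$, and let $0\le a<b$. A *grid* is a strictly increasing sequence $(y_i)_{i\in\mathbb Z}$, unbounded in both directions, whose lengths $l_i=y_i-y_{i-1}$ lie in $[a,b]$. Its midpoints are $t_i=(y_{i-1}+y_i)/2$. A *schedule* $\Pi$ is a probability distribution on grids.

Each unit receives a grid drawn from $\Pi$, independently of $X$, and we record $T=t_i$ when $X\in[y_{i-1},y_i)$. The distribution function of $T$, written $G_{F,\Pi}$, is the *midpoint law*. The data are $n$ independent copies of $T$. The bounds $a$ and $b$ are known, but $\Pi$ is not.

Let $\mathcal S$ be the set of all schedules, and let $\mathcal S_m$ consist of those that choose uniformly among at most $m$ grids. Thus $\mathcal S_1$ describes ordinary grouped data, and $\mathcal S_m$ describes units allocated at random to at most $m$ monitoring programmes. The set $\mathcal S$ also covers interval-censored data after midpoint imputation.

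Given a kernel $K$ and a bandwidth $h$, write $K_h(u)=h^{-1}K(u/h)$, $\mathbb K(x)=\int_{-\infty}^xK$ and $\mu_2(K)=\int u^2K(u)\,du$. The kernel distribution estimator is
$$\hat F_h^g(x)=\frac1n\sum_{j=1}^n\mathbb K\left(\frac{x-T_j}{h}\right).\tag{1}$$
For one grid with average length $\bar l$, Theorem 3.1 of Reyes et al. (2019) gives
$$\mathrm{MSE}\big[\hat F_h^g(x)\big]=\frac{F(x)[1-F(x)]}n-\frac hnC_0f(x)+\frac{h^4}4\mu_2(K)^2f'(x)^2+o\Big(\frac hn+h^4\Big),\tag{2}$$
where $C_0>0$ depends on $K$. Their main conditions on the grid are $\bar l=o(h^{5/3})$ and $\max_i|l_i-\bar l|=o(\bar l)$.

The effect of intervals of equal length has been studied since Sheppard (1898), and for kernel estimators by Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996). Other nonparametric methods for grouped data, such as those of Koo and Kooperberg (2000) and Danisman, Jankowski and de Souza (2026), use known interval endpoints. Minimax theory for interval censoring also treats the inspection times as observed (Groeneboom and Ketelaars, 2011).

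The bias of particular procedures under midpoint imputation was examined by Law and Brookmeyer (1992) and Vandormael et al. (2018). Unknown degrees of rounding were modelled by Heitjan and Rubin (1990) and treated by partial identification in Manski and Molinari (2010). We know of no earlier minimax bound for smooth distributions observed through midpoints alone.

The link between minimax estimation and optimal recovery used below is classical (Donoho, 1994). So is the link between derivative inequalities and optimal differentiation formulae (Stechkin, 1967). The main new step is the construction of inspection schedules that turn the extremal functions of such an inequality into exactly equal midpoint laws.

## 3 Theoretical results

Throughout, $\|\cdot\|$ is the supremum norm on $\mathbb R$, and $u_n\asymp v_n$ means that $u_n/v_n$ is eventually bounded away from zero and infinity. Fix an even $C^\infty$ density $\varphi$, supported in $[-1/4,1/4]$ and nonincreasing on $[0,\infty)$. Put $g_*=\varphi*1_{[-1/2,1/2]}$ and $c_s=\|g_*^{(s-1)}\|$.

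**Assumption 3.1** *For a fixed integer $s\ge2$, $F$ belongs to the class $\mathcal F$ of distribution functions in $C^s(\mathbb R)$ with support in $[-L,L]$, $\|f\|\le B$ and $\|F^{(s)}\|\le M$.*

**Assumption 3.2** *The fixed positive constants $B,M,L$ satisfy $M\ge c_sB^s$ and $BL\ge1$.*

**Assumption 3.3** *The sequences $a=a_n$ and $b=b_n$ satisfy $b\to0$ and*
$$b^2+b^4\sigma^{-3}=o(\sigma^s),\qquad\text{where }\sigma=(b^2-a^2)^{1/(s+1)}.$$

With $s=4$, Assumption 3.1 is a uniform version of the smoothness condition of Reyes et al. With $s=2$, it bounds just the derivatives that appear in (2). Assumption 3.2 ensures that the bound $B$ can be reached on an interval.

Assumption 3.3 holds whenever $b\to0$ and $a/b$ stays away from one. It also allows $a/b\to1$. Its second part is equivalent to $(b-a)/b^{7/5}\to\infty$ for $s=2$, and to $(b-a)/b^{1+2/s}\to\infty$ for $s\ge3$.

Our constants come from the inequality of Kolmogorov (1939). If $v$ is bounded on $\mathbb R$ and $v^{(s)}$ is Lipschitz, then
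$$\|v'\|\le\kappa_s\|v\|^{s/(s+1)}\|v^{(s+1)}\|^{1/(s+1)},\tag{3}$$
where
$$\kappa_s=\frac{\Phi_s}{\Phi_{s+1}^{s/(s+1)}},\qquad \Phi_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}.$$
For any prescribed positive values of the two norms on the right of (3), equality is attained by a periodic function, an Euler spline. For example, $\kappa_2=(9/8)^{1/3}$ and $\kappa_4=5\cdot240^{4/5}/384$. Define
$$\rho=\kappa_sM^{1/(s+1)}\left[\frac{B(b^2-a^2)}{48}\right]^{s/(s+1)},\tag{4}$$
which is a constant multiple of $\sigma^s$.

The first result concerns the error that would remain with unlimited data. For $\mathcal S'\subset\mathcal S$, let
$$d(\mathcal S')=\tfrac12\sup\left\{\|F_1-F_2\|:\ F_1,F_2\in\mathcal F,\ \Pi_1,\Pi_2\in\mathcal S',\ G_{F_1,\Pi_1}=G_{F_2,\Pi_2}\right\}.$$

**Theorem 3.1** *Under Assumptions 3.1 to 3.3, the following hold.*

*(i) $d(\mathcal S)=\rho(1+o(1))$.*

*(ii) If $m\ge2$ is fixed and $a/b\to\alpha<1-1/m$, then $\liminf d(\mathcal S_m)/\rho\ge q_m^{s/(s+1)}$, where*
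$$q_m=\frac{2m-1}{2(1-\alpha^2)}\left[\frac1{m^2}-\frac{\alpha^2}{(m-1)^2}\right]>0.$$

*(iii) $d(\mathcal S_1)\asymp b^s$.*

As in the second order theory for complete data (Golubev and Levit, 1996), we measure pointwise risk by its excess over the first term of (2):
$$\mathcal E_n(\hat F,\mathcal S')=\sup_{F\in\mathcal F,\ \Pi\in\mathcal S',\ x\in\mathbb R}\left\{\mathrm{MSE}\big[\hat F(x)\big]-\frac{F(x)[1-F(x)]}n\right\}.$$
Infima over $\hat F$ run over all estimators based on $T_1,\dots,T_n$. These may depend on $a,b,s,B,M$ and $L$.

**Theorem 3.2** *Suppose that Assumptions 3.1 to 3.3 hold and that $n\sigma^{2s-1}\to\infty$. Then*
$$\inf_{\hat F}\mathcal E_n(\hat F,\mathcal S)=\rho^2(1+o(1)).$$
*For every $\varepsilon>0$ there is a fixed, smooth, compactly supported kernel, possibly taking negative values, such that $\mathcal E_n(\hat F_\sigma^g,\mathcal S)\le(1+\varepsilon)\rho^2$ for large $n$. Under the additional conditions of Theorem 3.1(ii),*
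$$\liminf_{n\to\infty}\ \rho^{-2}\inf_{\hat F}\mathcal E_n(\hat F,\mathcal S_m)\ge q_m^{2s/(s+1)}.$$

The last result needs no relation between $n$ and $b$. Let $\mathcal R_n(\mathcal S')=\inf_{\hat F}\sup_{F\in\mathcal F,\,\Pi\in\mathcal S'}\mathrm{MISE}(\hat F)$.

**Theorem 3.3** *Under Assumptions 3.1 to 3.3,*
$$\mathcal R_n(\mathcal S_1)\asymp n^{-1}+b^{2s},\qquad\mathcal R_n(\mathcal S)\asymp n^{-1}+(b^2-a^2)^{2s/(s+1)}.$$
*Under the additional conditions of Theorem 3.1(ii), $\mathcal R_n(\mathcal S_m)\asymp n^{-1}+b^{4s/(s+1)}$.*

**Remark 3.1** For the schedules constructed in Lemma A.3, the intervals near $x$ have squared length about $\lambda(x)$. The midpoint law $G$ has a smooth density $g$, and
$$F\approx G+\frac{\lambda'g-\lambda g'}{24}.$$
For constant $\lambda$ this is Sheppard's correction. The term $\lambda'g$ causes the difficulty. The length bounds control $\lambda$, and the smoothness of $F$ controls $\lambda^{(s+1)}$, so the largest possible error is governed by (3).

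**Remark 3.2** Take $s=4$ and $a/b\to\alpha<1/2$. With one grid, an MISE of order $n^{-1}$ is attainable exactly when $b=O(n^{-1/8})$. With two grids, it is attainable exactly when $b=O(n^{-5/16})$.

The loss is due to discarding the inspection times. If each unit's grid were recorded, one could interpolate its indicators $1\{X<y_i\}$ by a polynomial at $s$ grid points within $O(b)$ of $x$ and at least $b$ apart. The value at $x$ is bounded and has bias $O(b^s)$. Averaging over units gives MISE $O(n^{-1}+b^{2s})$ for every schedule.

**Remark 3.3** The condition $\max_i|l_i-\bar l|=o(\bar l)$ does not remove the obstruction. Let $b=n^{-p}$ and $a=b(1-1/\log n)$, so that every grid satisfies it. For $s=2$ and $0<p<1/2$, Theorem 3.2 gives $n^{4/3}\mathcal E_n(\hat F,\mathcal S)\to\infty$ for every sequence of estimators. A second order term of size $n^{-4/3}$, as provided by (2) with $h\asymp n^{-1/3}$, then cannot be achieved uniformly from pooled midpoints.

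## 4 Kernel and bandwidth choice

### 4.1 Nonnegative kernels

When $s=2$, the kernels admitted by Reyes et al. suffice.

**Corollary 4.1** *Let $s=2$ and assume the conditions of Theorem 3.2. Let $K$ be a symmetric unimodal density with support in $[-1,1]$ and a bounded third derivative, and take*
$$h=\left[\frac{K(0)B(b^2-a^2)}{24M\mu_2(K)}\right]^{1/3}.\tag{5}$$
*Then*
$$\mathcal E_n(\hat F_h^g,\mathcal S)\le\left[12\mu_2(K)K(0)^2\right]^{2/3}\rho^2(1+o(1)).$$

The factor in brackets tends to one for smooth approximations to the uniform kernel with $K(0)\to1/2$. The bandwidth (5) is determined by the spread of the squared lengths. Under the conditions of the corollary it is of larger order than the usual $n^{-1/3}$.

### 4.2 Linear rules on a single grid

The constant $\rho$ also applies without pooling, to every rule $n^{-1}\sum_j\phi(x,T_j)$ whose weight function is chosen without seeing the grid. This includes (1) with kernels of any order and with nonrandom local bandwidths.

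**Corollary 4.2** *Under Assumptions 3.1 to 3.3, with the infimum taken over bounded measurable $\phi$,*
$$\inf_\phi\ \sup_{F\in\mathcal F,\ \Pi\in\mathcal S_1,\ x\in\mathbb R}\big|\mathbb E[\phi(x,T)]-F(x)\big|=\rho(1+o(1)).$$

The faster one-grid rate in Theorem 3.3 is obtained by a nonlinear rule that fits the grid along with $F$.

## 5 Conclusions

Under the assumptions of Section 3, the room for improving the midpoint kernel estimator depends on whether the data share one grid. If they do, the grouping error can be reduced from $\rho$ to order $b^s$, although not by a linear rule fixed in advance. If arbitrary unrecorded grids are pooled, no method improves on $\rho$, and suitably chosen kernels approach it. When $a/b$ has a limit below $1/2$, two grids already force an error of this order.

We have not found the exact constant for the MISE or for a fixed number of grids. Pooled grids with lengths more nearly equal than Assumption 3.3 allows are not covered. The optimal tuning uses $B$ and $M$, and its data-driven choice remains to be studied.

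## Appendix A. Proofs

Positive constants $c$ and $C$ may depend on $s,B,M,L,m,\alpha,\varepsilon$ and on fixed auxiliary functions, but not on $n$. Statements are for $n$ large enough. Put $\tau=b^4/\sigma^3$. Assumption 3.3 gives
$$\sigma\to0,\qquad b=o(\sigma),\qquad b^4\le\sigma^5,\qquad b^2+\tau=o(\sigma^s).$$

### A.1 Upper bounds for arbitrary schedules

**Lemma A.1** *Let $K$ have compact support, integral one and a bounded third derivative. For $b\le h\le1$, $F\in\mathcal F$, $\Pi\in\mathcal S$ and $x\in\mathbb R$,*
$$\left|\mathbb E\big[\hat F_h^g(x)\big]-K_h*F(x)\right|\le\frac{B(b^2-a^2)}{48h}\|K'\|_1+C\Big(b^2+\frac{b^4}{h^3}\Big),\tag{A.1}$$
$$n\,\mathbb V\big[\hat F_h^g(x)\big]\le F(x)[1-F(x)]+Ch.\tag{A.2}$$

*Proof* Put $\phi(t)=\mathbb K((x-t)/h)$. The bounded variable $\phi(T)$ equals $1\{X\le x\}$ unless $|X-x|\le Ch$. This proves (A.2).

By averaging, it suffices to prove (A.1) for one grid, with cells $I_i=[y_{i-1},y_i)$. The difference to be bounded is
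$$\sum_i\int_{I_i}[\phi(t_i)-\phi(t)]f(t)\,dt.$$
Since $\|f'\|\le M(2L)^{s-2}$, replacing $f(t)$ by $f(t_i)$ changes it by at most $Cb^2\|\phi'\|_1=O(b^2)$. Next,
$$\int_{I_i}[\phi(t_i)-\phi(t)]\,dt=-\frac{l_i^2}{24}\int_{I_i}\phi''+O\Big(b^4\int_{I_i}|\phi^{(4)}|\Big),$$
by Taylor's formula, because the identity without remainder is exact for cubics. These remainders contribute $O(b^4/h^3)$ in total.

Only cells within $Ch$ of $x$ contribute, and $\|\phi''\|_1=\|K'\|_1/h$. Replacing $f(t_i)$ by $f(x)$ in the main term therefore costs another $O(b^2)$. Since $\int\phi''=0$, what remains equals
$$-\frac{f(x)}{24}\sum_i\Big(l_i^2-\frac{a^2+b^2}2\Big)\int_{I_i}\phi''.$$
Each factor in parentheses has modulus at most $(b^2-a^2)/2$, which gives (A.1). ■

The next lemma is a form of the classical duality for Stechkin's problem. We include a proof because smooth, compactly supported kernels are needed. Let $\delta_0$ be the unit mass at zero and $\kappa=\rho/\sigma^s$.

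**Lemma A.2** *For every $\varepsilon>0$ there are $K\in C_c^\infty$ and a compactly supported $R\in L^1$ such that $K-\delta_0=R^{(s)}$ as distributions and*
$$\frac B{48}\|K'\|_1+M\|R\|_1\le(1+\varepsilon)\kappa.$$

*Proof* Take $K_0\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,s-1$. Then $K_0-\delta_0=R_0^{(s)}$ with $R_0$ bounded and compactly supported. For every $\xi\in C_c^\infty$, the pair $(K_0+\xi^{(s)},R_0+\xi)$ satisfies the same relation. The quantity
$$\inf_\xi\left\{\frac B{48}\|K_0'+\xi^{(s+1)}\|_1+M\|R_0+\xi\|_1\right\}$$
is a distance to a linear subspace of $L^1\times L^1$. By the Hahn–Banach theorem it equals $\int(vK_0'+wR_0)$ for some $v,w$ with $|v|\le B/48$, $|w|\le M$ and $\int(v\xi^{(s+1)}+w\xi)=0$ for all $\xi$.

The last condition says that $w=(-1)^sv^{(s+1)}$. Hence $\int wR_0=\int v'K_0-v'(0)$, while $\int vK_0'=-\int v'K_0$. The infimum thus equals $-v'(0)$, which is at most $\kappa$ by (3). ■

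For this kernel, $\|K_\sigma*F-F\|\le M\sigma^s\|R\|_1$. Combining this with (A.1) gives
$$\sup_{F\in\mathcal F,\ \Pi\in\mathcal S}\big\|\mathbb E[\hat F_\sigma^g]-F\big\|\le(1+\varepsilon+o(1))\rho.\tag{A.3}$$
The expectation depends only on the midpoint law, so $d(\mathcal S)\le\rho(1+o(1))$.

If $n\sigma^{2s-1}\to\infty$, then $\sigma/n=o(\rho^2)$. As $\varepsilon$ is arbitrary, (A.2) and (A.3) prove the upper bounds in Theorem 3.2. The estimator equals $F$ outside a fixed bounded interval, so integration also gives $\mathcal R_n(\mathcal S)\le C(n^{-1}+\sigma^{2s})$, without any condition on $n$.

For the kernels of Corollary 4.1, $\|K'\|_1=2K(0)$ and $\|K_h*F-F\|\le M\mu_2(K)h^2/2$. When $h\asymp\sigma$, the absolute bias is therefore at most
$$\frac{M\mu_2(K)h^2}2+\frac{K(0)B(b^2-a^2)}{24h}+o(\rho).$$
At the bandwidth (5) this equals $[12\mu_2(K)K(0)^2]^{1/3}\rho+o(\rho)$. Together with (A.2), this proves Corollary 4.1.

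### A.2 Two constructions of midpoint laws

For a $C^\infty$ function $u$ depending on $n$, write $u=\mathcal O(\omega)$ if
$$\|u^{(j)}\|\le C_j\,\omega\,\sigma^{-j}\quad\text{for every }j\ge0.$$
The following rules follow from the product and chain rules after rescaling the argument by $\sigma$.

- Orders multiply under products, and differentiation divides the order by $\sigma$.
- If $u=\mathcal O(1)$ and $u\ge c$, then $1/u$ and $\sqrt u$ are $\mathcal O(1)$.
- If $Z'=\mathcal O(1)$ and $u=\mathcal O(\omega)$, then $u\circ Z=\mathcal O(\omega)$. If also $Z'\ge c$, then $(Z^{-1})'=\mathcal O(1)$.

**Reference distributions.** Fix $0<\varepsilon<1/4$, and put
$$\beta=(1-\varepsilon)B,\qquad g_0(x)=\beta g_*(\beta x),\qquad J=\Big[-\frac1{4\beta},\frac1{4\beta}\Big].$$
The density $g_0$ is even, is at most $\beta$, equals $\beta$ on $J$, and is at least $\beta/2$ for $|x|\le1/(2\beta)$. By Assumption 3.2, its support is a compact subset of $(-L,L)$ and $\|g_0^{(s-1)}\|\le(1-\varepsilon)M$.

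For $x\le-1/2$, monotonicity of $\varphi$ gives $g_*(x)\le\varphi(x+1/2)/4=g_*'(x)/4$. Hence
$$g_0'(x)\ge4\beta g_0(x)\quad\text{for }x\le-1/(2\beta).\tag{A.4}$$

Fix an odd $C^\infty$ function $\psi$ with $|\psi|\le1$ and $\psi=1$ on $(-\infty,-1]$. For $|\theta|\le1/2$, let $G_\theta$ have density
$$g_\theta(x)=g_0(x)[1+\theta\psi(x/\sigma)].$$
Uniformly in $\theta$, we have $g_\theta=\mathcal O(1)$ and $G_\theta(0)=(1+\theta)/2+O(\sigma)$.

**Slowly varying grids.** A *profile* is a function $\lambda=\mathcal O(b^2)$ that is constant outside $J$ and satisfies $\lambda\ge cb^2$. Given a profile, write
$$\Lambda g=(\lambda'g-\lambda g')/24,$$
and define $Y$ by $bY'=\sqrt{\lambda(Y)}$ and $Y(0)=0$. Then $Y'=\mathcal O(1)$, $Y'\ge c$ and $b^2Y''=\lambda'(Y)/2$.

For a fixed positive integer $k$, define two averaging operators:
$$A_ku(z)=\frac{u(z-kb/2)+u(z+kb/2)}2,\qquad\bar A_ku(z)=\frac1{kb}\int_{z-kb/2}^{z+kb/2}u.$$
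If $u'=\mathcal O(1)$, Taylor's formula with integral remainder gives
$$A_ku=u+\frac{k^2b^2}8u''+\mathcal O(\tau),\qquad\bar A_ku=u+\frac{k^2b^2}{24}u''+\mathcal O(\tau).\tag{A.5}$$
Consequently, whenever $g=G'=\mathcal O(1)$,
$$G\circ A_kY=\Big[G+\frac{k^2}{16}\lambda'g\Big]\circ Y+\mathcal O(\tau),\qquad b^2(G\circ Y)''=\Big[\lambda g'+\frac12\lambda'g\Big]\circ Y.\tag{A.6}$$
In the first formula, the quadratic Taylor remainder is $\mathcal O(\tau)$ because $A_kY-Y=\mathcal O(b^2/\sigma)$ and $g'=\mathcal O(1/\sigma)$.

The first construction realizes the same midpoint law with any admissible profile.

**Lemma A.3** *Let $\lambda$ be a profile with $a^2\le\lambda\le b^2$. For each $|\theta|\le1/2$ there are a $C^\infty$ distribution function $F_\theta$, supported in $[-L,L]$, and a schedule in $\mathcal S$ under which its midpoint law is exactly $G_\theta$. Uniformly in $\theta$,*
$$F_\theta=G_\theta+\Lambda g_\theta+\mathcal O(\tau),\qquad\partial_\theta F_\theta(0)=\tfrac12+O(\sigma).$$

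*Proof* Put $t=A_1Y$, $\Gamma=G_\theta\circ t$ and $\gamma=\Gamma'$. Define
$$N(z)=b\sum_{i\ge0}\gamma\big(z-(i+\tfrac12)b\big),\qquad D(z)=b\sum_{i\in\mathbb Z}\gamma\big(z-(i+\tfrac12)b\big),\qquad F_\theta\circ Y=\frac ND.$$

*Expansion.* The midpoint Euler–Maclaurin formula gives, with numerical constants $e_4$ and $e_6$,
$$N=\Gamma-\frac{b^2}{24}\Gamma''+e_4b^4\Gamma^{(4)}+e_6b^6\Gamma^{(6)}+E,\qquad\|E^{(j)}\|\le Cb^8\|\gamma^{(8+j)}\|_1.$$
The bound for $j\ge1$ comes from applying the same formula to $\gamma^{(j)}$. Since $\gamma=\mathcal O(1)$ has bounded support, $E=\mathcal O(b^8/\sigma^8)$. This is $\mathcal O(\tau)$ because $b^4\le\sigma^5$. The terms with $e_4$ and $e_6$ are also $\mathcal O(\tau)$.

Moreover, $\Gamma-G_\theta\circ Y=\mathcal O(b^2/\sigma)$, so $b^2\Gamma''=b^2(G_\theta\circ Y)''+\mathcal O(\tau)$. Now (A.6) and $1/16-1/48=1/24$ yield
$$N=(G_\theta+\Lambda g_\theta)\circ Y+\mathcal O(\tau).$$
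The function $D$ has period $b$ and coincides with $N$ far to the right. Thus $D=1+\mathcal O(\tau)$. In particular $D>0$, and the expansion of $F_\theta$ follows.

Both $N(0)$ and $D(0)$ are affine in $\theta$. On $|\theta|\le1/2$ they equal $(1+\theta)/2+O(\sigma)$ and $1+O(\sigma)$, so their slopes are $1/2+O(\sigma)$ and $O(\sigma)$. This proves the formula for $\partial_\theta F_\theta(0)$.

*Monotonicity.* The expansion gives $F_\theta'=g_\theta+O(b^2/\sigma^2)$, which is positive for $|x|\le1/(2\beta)$.

On the half-line where $Y\le-1/(2\beta)$, the function $t=Y$ is affine and $g_\theta\circ t=(1+\theta)g_0\circ t$. By (A.4), $\gamma'\ge c\gamma$ there, and hence $N'\ge cN$. Since $\|D'/D\|=O(\tau/\sigma)=o(1)$, it follows that $(N/D)'\ge0$. The symmetric argument applied to $D-N$ handles the right tail.

Also, $F_\theta=0$ to the left of the support of $g_0$ and $F_\theta=1$ to its right. Thus $F_\theta$ is a distribution function with the required support.

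*The schedule.* Draw $U\in[0,b)$ with density $D/b$, whose integral is $\int\gamma=1$, and use the grid $y_i=Y(U+ib)$. Its lengths lie in $[a,b]$. With $z_i=U+(i-\frac12)b$, its $i$-th cell has midpoint $t(z_i)$ and probability
$$\frac{N(z_i+b/2)-N(z_i-b/2)}{D(U)}=\frac{b\gamma(z_i)}{D(U)}.$$
The denominator cancels on averaging over $U$. For every bounded measurable $\phi$, we obtain
$$\mathbb E[\phi(T)]=\int\phi(t(z))\gamma(z)\,dz=\int\phi\,dG_\theta.\qquad■$$

The second construction compares $m-1$ interlaced grids with $m$ interlaced grids. It is exact because the averaging operators commute.

**Lemma A.4** *Let $m\ge2$, $m_+=m-1$ and $m_-=m$. Let $\lambda$ be a profile with $a^2/(m-1)^2\le\lambda\le b^2/m^2$. Let $G$ be a distribution function whose density $g=\mathcal O(1)$ vanishes outside the support of $g_0$. There are schedules $\Pi^\pm\in\mathcal S_m$ and $C^\infty$ distribution functions $F^\pm$, supported in $[-L,L]$, such that $G_{F^+,\Pi^+}=G_{F^-,\Pi^-}$ and*
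$$F^\pm=G-m_\mp^2\Lambda g+\mathcal O(\tau).$$
*The schedules depend only on $\lambda$. The functions $F^\pm$ are linear in $G$, and each midpoint probability is a positive linear functional of $g$.*

*Proof* Put $H=G\circ Y$ and $Y_\pm=A_{m_\mp}Y$, and define
$$F^\pm\circ Y_\pm=\bar A_{m_\mp}H.$$
These are smooth distribution functions supported within $O(b)$ of the support of $g_0$.

Consider the cells
$$\big[Y_\pm(z-m_\pm b/2),\ Y_\pm(z+m_\pm b/2)\big),\qquad z\in b\mathbb Z.$$
Sorted by the residue of $z/b$ modulo $m_\pm$, they form $m_\pm$ grids with lengths in $[a,b]$. Let $\Pi^\pm$ choose uniformly among these grids. For either sign, the cell indexed by $z$ has midpoint $A_{m_+}A_{m_-}Y(z)$. The probability that it is the unit's cell is
$$\frac{\bar A_{m_\mp}H(z+m_\pm b/2)-\bar A_{m_\mp}H(z-m_\pm b/2)}{m_\pm}=b\,\bar A_{m_+}\bar A_{m_-}H'(z).$$
The two midpoint laws are therefore equal.

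Finally, (A.5) and (A.6) give
$$(F^\pm-G)\circ Y_\pm=-m_\mp^2(\Lambda g)\circ Y+\mathcal O(\tau).$$
Replacing $Y$ by $Y_\pm$ on the right costs $\mathcal O(\tau)$, since $(\Lambda g)'=\mathcal O(b^2/\sigma^2)$ and $Y_\pm-Y=\mathcal O(b^2/\sigma)$. Composing with $Y_\pm^{-1}$ finishes the proof. ■

### A.3 Lower bounds for pooled grids

We treat $\mathcal S$ and $\mathcal S_m$ together, setting $q=1$ in the first case and $q=q_m$ in the second.

**The perturbation.** Take a periodic extremal function in (3) with norm $(1-\varepsilon)q\beta/48$, whose derivative of order $s+1$ has norm $(1-\varepsilon)M$. After a translation and possibly a change of sign, its derivative at zero equals the right side of (3). This exceeds $(1-\varepsilon)^2q^{s/(s+1)}\kappa$. Convolution with a sufficiently narrow smooth density gives a periodic $C^\infty$ function $V$ that retains this inequality and both upper bounds on the norms.

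Fix $\chi\in C^\infty$, supported in $J$, with $0\le\chi\le1$ and $\chi=1$ near zero. Put
$$v(x)=\sigma^{s+1}\chi(x)V(x/\sigma).$$
Then $v=\mathcal O(\sigma^{s+1})$, and
$$\|v\|\le(1-\varepsilon)\frac{q\beta(b^2-a^2)}{48},\qquad\|v^{(s+1)}\|\le(1-\varepsilon)M+O(\sigma),\tag{A.7}$$
$$v'(0)\ge(1-\varepsilon)^2q^{s/(s+1)}\rho,\qquad\int(v')^2\ge c\sigma^{2s}.\tag{A.8}$$

Let $\theta_0=c_0\sigma^{s-1}$. Choose $c_0>0$ so small that $\|G_\theta^{(s)}-G_0^{(s)}\|\le\varepsilon M/2$ for $|\theta|\le\theta_0$. For these $\theta$, we have $g_\theta=g_0+\mathcal O(\sigma^{s-1})$. For any profile, $\lambda'$ vanishes outside $J$ and $g_0=\beta$ on $J$. Therefore
$$g=g_0+\mathcal O(\sigma^{s-1})\quad\text{implies}\quad\Lambda g=\beta\lambda'/24+\mathcal O(b^2).\tag{A.9}$$

**The pairs for $\mathcal S$.** Take
$$\lambda_\pm=\frac{a^2+b^2}2\pm\frac{24v}\beta.$$
By (A.7), these are profiles with values in $[a^2,b^2]$. Lemma A.3 gives distribution functions $F_\theta^\pm$, each with midpoint law $G_\theta$ under its own schedule.

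**The pairs for $\mathcal S_m$.** Take
$$\lambda=\frac12\left[\frac{a^2}{(m-1)^2}+\frac{b^2}{m^2}\right]-\frac{48v}{(2m-1)\beta},\qquad G=G_\theta-\frac{m^2+(m-1)^2}{2m-1}v'.$$
By (A.7) and the definition of $q_m$, the last term of $\lambda$ has modulus at most
$$\frac{1-\varepsilon+o(1)}2\left[\frac{b^2}{m^2}-\frac{a^2}{(m-1)^2}\right].$$
So $\lambda$ is a profile admissible in Lemma A.4. Also, $G$ is a distribution function for $|\theta|\le1/2$, because $v''=O(\sigma)$ is supported in $J$. Let $F_\theta^\pm$ be the pair supplied by that lemma.

**Properties of both families.** For $|\theta|\le\theta_0$, the two lemmas and (A.9) give
$$F_\theta^\pm=G_\theta\pm v'+\mathcal O(b^2+\tau).\tag{A.10}$$
The remainder is $o(\sigma^s)$ and its first $s$ derivatives are $o(1)$. On $J$ we have $G_0^{(s)}=0$, and outside $J$ we have $v=0$. Hence
$$\|(F_\theta^\pm)^{(s)}\|\le(1-\varepsilon/2)M+o(1),\qquad\|(F_\theta^\pm)'\|\le\beta+o(1),$$
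and $F_\theta^\pm\in\mathcal F$.

We also have $\partial_\theta F_\theta^\pm(0)=1/2+O(\sigma)$. For $\mathcal S$, this is part of Lemma A.3. For $\mathcal S_m$, it holds because $F_\theta^\pm(0)$ is affine in $\theta$ and equals $(1+\theta)/2+O(\sigma)$ on $|\theta|\le1/2$.

In both constructions, the input density $g$ satisfies $|\partial_\theta g|\le g_0\le(1+C\sigma)g$ for $|\theta|\le\theta_0$. The common midpoint law depends linearly and positively on $g$. Its score is thus bounded by $1+C\sigma$, and its Fisher information satisfies $I(\theta)\le1+C\sigma$.

**Proof of Theorem 3.1(i), (ii) and Corollary 4.2.** At $\theta=0$, (A.8) and (A.10) give
$$\tfrac12\big[F_0^+(0)-F_0^-(0)\big]\ge\big[(1-\varepsilon)^2q^{s/(s+1)}+o(1)\big]\rho.$$
Letting $\varepsilon\downarrow0$ proves the two lower bounds. The upper bound in (i) was proved in Section A.1.

The bias of a linear rule under a schedule is an average of its biases under single grids. Its maximal absolute bias over $\mathcal S_1$ therefore equals that over $\mathcal S$, which is at least $d(\mathcal S)$. Together with (A.3), this proves Corollary 4.2. ■

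**Proof of Theorem 3.2.** Only the lower bounds remain. Give $\theta$ the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. For a smooth function $r$ and any estimator $\hat r$, the van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E\big[(\hat r-r(\theta))^2\big]\ge\frac{\{\mathbb E[r'(\theta)]\}^2}{n\,\mathbb E[I(\theta)]+\pi^2/\theta_0^2},\tag{A.11}$$
where expectations include the prior. Its regularity conditions hold because the one-observation likelihood is affine in $\theta$ with bounded score.

Take $r(\theta)=[F_\theta^+(0)+F_\theta^-(0)]/2$. The right side of (A.11) is at least
$$\frac{(1/2-C\sigma)^2}{n(1+C\sigma)+C\sigma^{2-2s}}\ge\frac1{4n}-\frac{C\sigma}n-\frac C{n^2\sigma^{2s-2}}=\frac1{4n}-o(\sigma^{2s}),$$
since $n\sigma^{2s-1}\to\infty$. The data have the same law under both signs, and
$$\frac12\sum_\pm\big[\hat F(0)-F_\theta^\pm(0)\big]^2=\big[\hat F(0)-r(\theta)\big]^2+\frac14\big[F_\theta^+(0)-F_\theta^-(0)\big]^2.$$
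By (A.8) and (A.10), the maximal MSE at zero is therefore at least
$$\frac1{4n}+\big[(1-\varepsilon)^4q^{2s/(s+1)}+o(1)\big]\rho^2.$$
Since $F(0)[1-F(0)]\le1/4$, letting $\varepsilon\downarrow0$ completes the proof. ■

### A.4 A single grid and the integrated risk

**Lemma A.5** *Let $F_1,F_2\in\mathcal F$ and $\Pi_1,\Pi_2\in\mathcal S_1$, and put $\delta=\|G_{F_1,\Pi_1}-G_{F_2,\Pi_2}\|$. Then $\|F_1-F_2\|\le C(\delta+b^s)$.*

*Proof* For a grid, let $\nu(t)=y_i$ when $t_i\le t<t_{i+1}$. This is the grid point nearest to $t$, so $|\nu(t)-t|\le b/2$. The midpoint law is $F\circ\nu$, and at every midpoint
$$\nu(t-)+\nu(t)=2t.\tag{A.12}$$
Let $\nu_1$ and $\nu_2$ correspond to the two grids.

Suppose that $F_1-F_2>3\delta$ throughout $[x-2b,x+2b]$. Then
$$\nu_2(t)>\nu_1(t)\quad\text{for }|t-x|\le3b/2,\tag{A.13}$$
since otherwise $F_2(\nu_2(t))\le F_2(\nu_1(t))<F_1(\nu_1(t))-3\delta$.

Put $y=\nu_2(x)$, and consider the cell of the first grid that contains $y$. By (A.13), $\nu_1(y)<\nu_2(y)=y$, so $\nu_1(y)$ is the left endpoint of this cell. Moreover,
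$$F_1(\nu_1(y))\le F_2(y)+\delta<F_1(y)-2\delta.$$
The cell thus has $F_1$-probability greater than $2\delta$. Its midpoint $t$ must then be an atom of the second midpoint law too. Hence both $\nu_1$ and $\nu_2$ satisfy (A.12) at $t$. Since $|t-x|\le b$, this contradicts (A.13).

By symmetry and continuity, every closed interval of length $4b$ contains a point where $|F_1-F_2|\le3\delta$. Given $x$, choose one such point in each of the intervals $[x+5jb,\,x+(5j+4)b]$, $j=0,\dots,s-1$. These points are at least $b$ apart and within $5sb$ of $x$. Lagrange interpolation, with $\|(F_1-F_2)^{(s)}\|\le2M$, gives $|F_1(x)-F_2(x)|\le C(\delta+b^s)$. ■

**Proof of Theorem 3.1(iii).** Lemma A.5 with $\delta=0$ gives the upper bound. For a small fixed $c>0$, the two functions
$$G_0(x)\pm cb^s\chi(x)\sin(\pi x/b)\tag{A.14}$$
belong to $\mathcal F$ and agree on the grid $b\mathbb Z$. They have the same midpoint law on that grid, and their distance is of order $b^s$ both uniformly and in $L^2$. ■

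**Proof of Theorem 3.3.** The upper bound for $\mathcal S$, and hence for $\mathcal S_m$, was proved in Section A.1.

For $\mathcal S_1$, let $\hat G$ be the empirical distribution function of the midpoints. Choose $(\hat F,\hat\Pi)\in\mathcal F\times\mathcal S_1$ for which $\|G_{\hat F,\hat\Pi}-\hat G\|$ exceeds its infimum by less than $1/n$. Taking the first eligible $\hat F$ in a countable uniformly dense subset of $\mathcal F$ makes it universally measurable. Lemma A.5 gives
$$\|\hat F-F\|\le C\big(\|\hat G-G_{F,\Pi}\|+n^{-1}+b^s\big).$$
The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|\hat G-G_{F,\Pi}\|>u)\le2e^{-2nu^2}$ (Massart, 1990), implies $\mathbb E\|\hat G-G_{F,\Pi}\|^2\le1/n$. Integrating over $[-L,L]$ gives $\mathcal R_n(\mathcal S_1)\le C(n^{-1}+b^{2s})$.

If $F^+$ and $F^-$ have the same midpoint law, every estimator has MISE at least $\frac14\int(F^+-F^-)^2$ at one of them. The pair (A.14) gives the lower bound $cb^{2s}$ for $\mathcal S_1$. By (A.8) and (A.10), the pairs $F_0^\pm$ give $c\sigma^{2s}$ for $\mathcal S$ and $\mathcal S_m$. In the latter case $\sigma^{2s}\asymp b^{4s/(s+1)}$.

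Finally, fix distinct $F_1,F_2\in\mathcal F$, for instance $G_0$ with two values of $\beta$. Use the grid $b\mathbb Z$ and the mixtures
$$\tfrac12(1+\theta)F_1+\tfrac12(1-\theta)F_2\in\mathcal F,\qquad|\theta|\le1/2.$$
The score of the midpoint law is bounded by two. Applying (A.11) with $\theta_0=1/2$ at each $x$ and integrating gives $\mathcal R_n(\mathcal S_1)\ge c/n$. The same bound holds for the larger sets of schedules. ■
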